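# Quantum $k$ nearest neighbors with an index: a square-root lower bound for tables of quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical nearest neighbor search is made fast by building an index in advance. The quantum $k$ nearest neighbors algorithm (Q$k$NN) builds none, and searches its $M$ train states with about $\sqrt{kM}/\epsilon$ circuit calls at fidelity precision $\epsilon$. We ask whether preprocessing can do better. An unbounded preprocessor that knows the train states exactly may write a table of $S$ arbitrary $w$-qubit states, which the classifier can prepare, unprepare and address in superposition. The test state has dimension $N$ and is available through $Q$ calls to a black-box circuit. We prove that if $N\ge CSQ^2M/\epsilon^2$, for a universal constant $C$, then classification with any odd $k\le M/2$ takes $\Omega(\sqrt{M/w}/\epsilon)$ probes to the table in the worst case. For polynomial $S$ and $Q$, states of $O(\log(M/\epsilon))$ qubits suffice to meet this condition. For such states, cells of the same size and constant $k$, the bound is tight up to logarithms. Under the same condition, even identifying one of $M$ random states takes $\Omega(\sqrt{M/w})$ probes, whereas a classical hash table needs a constant number. Memories with entanglement between cells are not covered.

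## 1 Introduction

One hope for quantum machine learning is to classify quantum data without converting it into a list of amplitudes. Basheer, Afham and Goyal [1] proposed a $k$ nearest neighbors algorithm of this kind. It estimates fidelities with the Swap test and finds the largest ones by quantum search, using about $\sqrt{kM}/\epsilon$ calls to the circuits that prepare the states.

This cost compares well with a scan of all $M$ train states. A classical practitioner, however, would first build an index. Exact matches are then found with $O(1)$ probes to memory [2]. Approximate neighbors are found in time about $M^\rho$, where $\rho$ tends to zero as the approximation factor grows [3]. Whether Q$k$NN can scale to large train sets in the same way depends on whether quantum states can be indexed.

There are many candidates for such an index. It could be a hash table keyed by measurement outcomes, a search tree whose nodes hold superpositions of train states, a proximity graph, or an error-correcting encoding of the amplitudes. Each is a table of classical words and quantum states. We prove a lower bound for all such tables, in the model defined in Section 2.

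**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Let $M$ be even, let $k\le M/2$ be odd, and let $0<\epsilon\le1/8$. Consider a scheme with an index of $S$ cells, each a $w$-qubit state, that makes $T$ probes to the index and $Q\ge1$ calls to the test circuit. Suppose that it returns the majority label of the $k$ nearest neighbors with probability at least $2/3$ on every $N$-dimensional instance with gap $\epsilon$. If $N\ge CSQ^2M/\epsilon^2$, then*
$$T\ \ge\ \frac{c}{\epsilon}\sqrt{\frac Mw}.$$

Earlier lower bounds for quantum search [4] and $k$ minima finding [5] assume that the input is accessed in its original form. Gao, Ji and Wang [6] nearly match them using approximate values. Sen and Venkatesh [7] allow preprocessing and quantum probes for classical data, and obtain bounds that are at most logarithmic. Hashemian [8] bounds the size of a quantum nearest neighbor sketch, but not its query time. Cho et al. [9] prove trade-offs for hash-based algorithms on classical vectors. The closest results in spirit limit the use of classical help for recognizing random states: Aaronson and Kuperberg [10] treat short classical witnesses, and Lombardi, Ma and Wright [11] treat one query to a large classical table. We know of no earlier bound for the present problem that is polynomial in $M$ and allows an arbitrary table of polynomial size.

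Two features set this problem apart. First, the index may hold many copies of every train state, so it contains all the information needed. Second, the usual reduction from data structures to communication complexity [7, 12] fails. At constant precision, a message of $\operatorname{poly}(\log N,\log M)$ bits about the test state determines the answer (Section 5). We instead use relative entropy to couple the index with a decoy that is almost unrelated to the test state, yet agrees with the index wherever the classifier is likely to look.

Section 2 gives the background. Section 3 proves the central inequality, and Section 4 derives Theorem 1 from it. Section 5 discusses tightness. Section 6 applies the result to state discrimination and to quantum random access memory, and Section 7 concludes. Two lemmas are proved in the appendices.

## 2 Background

### 2.1 The Q$k$NN problem

Let $N=2^n$. The train set consists of $n$-qubit states $|\phi_1\rangle,\dots,|\phi_M\rangle$ with labels in $\{0,1\}$. The test state is given by a black-box unitary $\mathcal V$, about which we are promised only that $\mathcal V|0\rangle=|\psi\rangle$. A *call* is a use of $\mathcal V$ or $\mathcal V^\dagger$, possibly controlled.

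Write $F_j=|\langle\psi|\phi_j\rangle|^2$. An instance has *gap* $\epsilon$ if the $k$th largest fidelity exceeds the next one by at least $\epsilon$. The task is to output the majority label among the $k$ largest.

### 2.2 An index of quantum states

**Definition.** An $(S,w)$ *index* is a list $x=(x_1,\dots,x_S)$ of $w$-qubit pure states, called cells. A *probe* applies
$$\mathcal O_x=|0\rangle\langle0|\otimes \mathbb 1+\sum_{c=1}^S|c\rangle\langle c|\otimes\big(\mathbb 1-2|x_c\rangle\langle x_c|\big)$$
to an address register and a $w$-qubit data register.

A *scheme* has two parts. The *preprocessor* is any measurable, possibly randomized, map from the classical description of the labeled train set to an index. The *classifier* is a circuit with $T$ probes and $Q$ calls, followed by a measurement. Its other gates do not depend on the instance, and neither they nor the workspace are charged for.

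Probes include state preparation. If $|\chi\rangle\perp|0\rangle$, which a flag qubit can always arrange, then
$$P_\chi=\mathbb 1-(|0\rangle-|\chi\rangle)(\langle0|-\langle\chi|) \tag{1}$$
is the reflection about $(|0\rangle-|\chi\rangle)/\sqrt2$, and it exchanges $|0\rangle$ with $|\chi\rangle$. It satisfies $\|P_\chi-P_{\chi'}\|\le\sqrt2\|\chi-\chi'\|$.

Thus $M$ cells provide a train oracle $\mathcal W|j\rangle|0\rangle=|j\rangle|\phi_j\rangle$ as in [1]. Further cells can prepare any other states derived from the train set. A classical word is stored by taking $\chi$ to be a basis state. It is read in superposition with two probes: prepare it, copy it, and unprepare it.

Cells hold states because an arbitrary data-dependent unitary could perform the classification by itself.

### 2.3 Entropy and concentration

We write $H$ for entropy, $D$ for relative entropy and $I$ for mutual information, all with natural logarithms. Measurement does not increase $D$. The conditional entropy of a $w$-qubit register is at most $w\ln2$. It is concave, and hence nonnegative on mixtures of pure product states.

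Let $\xi_0$ be a uniformly random unit vector in $\mathbb C^d$. Lévy's lemma [13, Theorem 5.1.4] gives a universal constant $C_0$ such that
$$\ln\mathbb E\,e^{t(G(\xi_0)-\mathbb EG(\xi_0))}\le C_0t^2\lambda^2/d \tag{2}$$
for every real $t$ and every $\lambda$-Lipschitz real function $G$. Put $C_1=4C_0$. Expanding (2) at $t=0$ gives $\operatorname{Var}G(\xi_0)\le C_1\lambda^2/d$. We also need the following known consequence [14].

**Lemma 1.** *Let $\xi$ be a uniform unit vector in $\mathbb C^d$. Let $Y$ take finitely many values and be independent of $\xi_0$. If $G(\cdot,y)$ is $\lambda$-Lipschitz for every $y$, then*
$$|\mathbb E\,G(\xi,Y)-\mathbb E\,G(\xi_0,Y)|\le\lambda\sqrt{C_1I(\xi:Y)/d}.$$

*Proof.* Subtract from $G(\cdot,y)$ its mean over the sphere. The variational inequality for relative entropy and (2) give $t\,\mathbb EG(\xi,Y)\le I(\xi:Y)+C_0t^2\lambda^2/d$ for all real $t$. Optimize over $t$. ∎

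## 3 Lower bound for recognizing a stored state

We show that, with few probes, a classifier reacts to a stored vector as it does to a fresh one.

Let the test circuit $\mathcal V(\xi)$ depend on a unit vector $\xi\in\mathbb C^d$, with
$$\|\mathcal V(\xi)-\mathcal V(\xi')\|\le2\|\xi-\xi'\|. \tag{3}$$
Fix a classifier with $T$ probes and $Q$ calls. Let $f(\xi,x)$ be the probability that it outputs $1$ on test circuit $\mathcal V(\xi)$ and index $x$.

**Theorem 2.** *Assume (3). Let $\xi_0,\xi_1,\dots,\xi_L$ be independent uniform unit vectors in $\mathbb C^d$. Let $X$ be an $(S,w)$ index computed from $\xi_1,\dots,\xi_L$ in any way, possibly at random. Then, for a universal constant $C_2$,*
$$\frac1L\sum_{j=1}^L\big|\mathbb Ef(\xi_j,X)-\mathbb Ef(\xi_0,X)\big|\ \le\ 7T\sqrt{\frac wL}+C_2TQ\sqrt{\frac Sd}. \tag{4}$$

### 3.1 A summary of the proof

The hybrid argument [4] compares two oracles that differ in few places. It does not apply directly, because changing one $\xi_j$ may change every cell. We proceed as follows.

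1. We replace the index by $K$ copies of each cell, which suffice to simulate the probes.
2. For each $j$, we decompose the state of these copies into pure states, each paired with a decoy index $Y_j$. The disagreement with the decoy at cell $c$ is bounded by the information about $\xi_j$ contributed by one more copy of that cell.
3. One copy has $w$ qubits, so this information is at most $w/L$ on average over $j$.
4. On average the decoy carries only $O(S)$ bits about $\xi_j$. By concentration, a classifier using the decoy treats $\xi_j$ as fresh, both in its output and in where it probes.

### 3.2 On the decoy index

Let $|\alpha_s(\xi,x)\rangle$ be the state of the classifier just before probe $s$, and let $\Lambda_c$ project onto address $c$. Define $r(\xi,x)\in\mathbb R^S$ by
$$r_c(\xi,x)=\Big(\frac1T\sum_{s=1}^T\|\Lambda_c\alpha_s(\xi,x)\|^2\Big)^{1/2}.$$
Then $\|r\|\le1$ in the Euclidean norm.

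By (3), every state of the classifier is $2Q$-Lipschitz in $\xi$. So is $f$, since a difference of outcome probabilities is at most the distance between the state vectors. So is $r$, by the reverse triangle inequality and the orthogonality of the $\Lambda_c$.

Consider $S$ blocks, each made of $K$ registers of $w$ qubits. Let $\mathcal B$ be the subspace of states that are symmetric within every block, and put
$$|x^K\rangle=\bigotimes_{c=1}^S|x_c\rangle^{\otimes K}\in\mathcal B.$$
For a unit vector $\theta\in\mathcal B$, let $\gamma_c$ be its reduced state on one register of block $c$. Its *disagreement* with an index $y$ at cell $c$ is
$$e_c(\theta,y)=1-\langle y_c|\gamma_c|y_c\rangle\in[0,1].$$

The first lemma uses a many-copy form of the Swap test to simulate reflections, an idea found in [15]. We need a version that tolerates wrong copies.

**Lemma 2.** *For each $\xi$ there is an operator $0\le A(\xi)\le\mathbb 1$ such that, for every index $y$ and every unit vector $\theta\in\mathcal B$,*
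$$\big|\langle\theta|A(\xi)|\theta\rangle-f(\xi,y)\big|\le2T\Big(\sum_cr_c(\xi,y)^2e_c(\theta,y)\Big)^{1/2}+\frac{2T}{\sqrt K}.$$

The second lemma supplies the decoy. A superscript $-c$ means that one register of block $c$ has been traced out.

**Lemma 3.** *Let $\mu$ be a distribution on finitely many indices, and let $\sigma=\sum_y\mu(y)|y^K\rangle\langle y^K|$. There is a POVM $\{E_y\}$ on the support of $\sigma$, depending only on $\mu$ and $K$, with $\operatorname{Tr}(\sigma E_y)=\mu(y)$ and the following property. For every state $\rho$ with support contained in that of $\sigma$, there is a random pair of an index $Y$ and a unit vector $\theta\in\mathcal B$ such that*

- *(a) $\Pr[Y=y]=\operatorname{Tr}(\rho E_y)$;*
- *(b) $\mathbb E\,|\theta\rangle\langle\theta|=\rho$;*
- *(c) $\mathbb E\,e_c(\theta,Y)\le D(\rho\|\sigma)-D(\rho^{-c}\|\sigma^{-c})$ for every $c$.*

The proofs are in Appendices A and B. The analytic step in Lemma 3 is the interpolation argument of Junge, Renner, Sutter, Wilde and Winter for recovery maps [16]; see also [17]. We use it to obtain one coupling that works for all cells at once, in the spirit of Marton's classical coupling [18].

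### 3.3 Constructing the decoy index

We now prove Theorem 2. It is trivial if $T=0$, $Q=0$ or $w>L$, so we exclude these cases. Set $K=\lceil L/w\rceil\le2L/w$.

We may assume that $X$ takes finitely many values. Indeed, rounding every cell to a finite $\delta$-net changes $f$ by at most $2T\delta$, and we can let $\delta\to0$ at the end.

**1. Record where a fresh test state probes.** Put
$$\bar r(x)=\mathbb E\,r(\xi_0,x),\qquad z_c(x)=\lceil S\bar r_c(x)^2\rceil,\qquad Z=z(X).$$
The $z_c$ are nonnegative integers with sum at most $2S$. Hence $Z$ takes at most $\binom{3S}{S}\le8^S$ values.

**2. Reveal the stored vectors one at a time.** Define
$$U_j=(Z,\xi_1,\dots,\xi_j),\qquad \rho_j=\mathbb E\big[\,|X^K\rangle\langle X^K|\ \big|\ U_j\big],\qquad 0\le j\le L.$$
Since $\mathbb E[\rho_j\mid U_{j-1}]=\rho_{j-1}$, the support of $\rho_j$ almost surely lies in that of $\rho_{j-1}$, and
$$\mathbb E[D(\rho_j\|\rho_{j-1})\mid Z]=\mathbb E[H(\rho_{j-1})-H(\rho_j)\mid Z]. \tag{5}$$
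Summing over $j$ gives
$$\sum_j\mathbb E\,D(\rho_j\|\rho_{j-1})\le SKw\ln2. \tag{6}$$

Identity (5) also holds for the states $\rho_j^{-c}$. Let
$$\Delta_{j,c}=D(\rho_j\|\rho_{j-1})-D(\rho_j^{-c}\|\rho_{j-1}^{-c}),\qquad h_{j,c}=H(\rho_j)-H(\rho_j^{-c}).$$
Each $\rho_j$ is a mixture of pure product states, so $0\le h_{j,c}\le w\ln2$. Therefore, for every $c$,
$$\sum_j\mathbb E[\Delta_{j,c}\mid Z]=\mathbb E[h_{0,c}-h_{L,c}\mid Z]\le w\ln2. \tag{7}$$

**3. Draw the decoy.** Given $U_j$, apply Lemma 3 with $\mu$ the law of $X$ conditioned on $U_{j-1}$. Thus $\sigma=\rho_{j-1}$, and we take $\rho=\rho_j$. Call the resulting pair $(Y_j,\theta_j)$.

The POVM depends only on $U_{j-1}$. Averaging (a) over $\xi_j$ gives
$$\Pr[Y_j=y\mid U_{j-1}]=\operatorname{Tr}(\rho_{j-1}E_y)=\mu(y).$$
Consequently $Y_j$ has the same law as $X$, and $z(Y_j)=Z$ almost surely.

**4. Bound the information in the decoy.** The chain rule, the independence of the vectors, and monotonicity of $D$ under the POVM give
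$$I(\xi_j:Y_j)\le I(\xi_j:U_{j-1})+I(\xi_j:Y_j\mid U_{j-1})
\le I(\xi_j:Z\mid\xi_1,\dots,\xi_{j-1})+\mathbb E\,D(\rho_j\|\rho_{j-1}).$$
The first terms on the right sum to at most $H(Z)\le S\ln8$. By (6),
$$\frac1L\sum_jI(\xi_j:Y_j)\le\frac{S\ln8+SKw\ln2}{L}\le4S. \tag{8}$$

**5. With the decoy, $\xi_j$ looks fresh.** Write $\kappa=Q\sqrt{C_1S/d}$. By Step 3, $\mathbb Ef(\xi_0,Y_j)=\mathbb Ef(\xi_0,X)$. Lemma 1, (8) and Jensen's inequality then give
$$\frac1L\sum_j|\mathbb Ef(\xi_j,Y_j)-\mathbb Ef(\xi_0,X)|\le4\kappa. \tag{9}$$

Next let $G(\xi,y)=\|r(\xi,y)-\bar r(y)\|$, which is $2Q$-Lipschitz in $\xi$. Each of the $S$ coordinates of $r(\xi_0,y)$ has variance at most $4C_1Q^2/d$. So $\mathbb EG(\xi_0,y)\le2\kappa$ for every $y$. Applying Lemma 1 and (8) again,
$$\frac1L\sum_j\mathbb E\,G(\xi_j,Y_j)\le6\kappa. \tag{10}$$

**6. The probes rarely meet a disagreement.** Abbreviate $e_{j,c}=e_c(\theta_j,Y_j)$. Since $e_{j,c}\le1$ and $\bar r_c(Y_j)^2\le Z_c/S$, the triangle inequality gives
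$$\eta_j:=\Big(\sum_cr_c(\xi_j,Y_j)^2e_{j,c}\Big)^{1/2}\le\Big(\sum_c\frac{Z_c}{S}e_{j,c}\Big)^{1/2}+G(\xi_j,Y_j).$$
By Lemma 3(c), $\mathbb E[e_{j,c}\mid U_j]\le\Delta_{j,c}$. Using (7) and $\sum_cZ_c\le2S$, we get
$$\sum_j\mathbb E\sum_c\frac{Z_c}{S}e_{j,c}\le2w\ln2.$$
Jensen's inequality and (10) now yield
$$\frac1L\sum_j\mathbb E\,\eta_j\le\sqrt{\frac{2w\ln2}{L}}+6\kappa. \tag{11}$$

**7. Compare the two runs.** By the definition of $\rho_j$ and Lemma 3(b),
$$\mathbb E\langle X^K|A(\xi_j)|X^K\rangle=\mathbb E\operatorname{Tr}\big(\rho_jA(\xi_j)\big)=\mathbb E\langle\theta_j|A(\xi_j)|\theta_j\rangle.$$
Apply Lemma 2 on the left with the index $X$, for which all disagreements vanish. Apply it on the right with the index $Y_j$. This gives
$$|\mathbb Ef(\xi_j,X)-\mathbb Ef(\xi_j,Y_j)|\le\frac{4T}{\sqrt K}+2T\,\mathbb E\eta_j.$$
Average over $j$, and use (9), (11) and $K\ge L/w$. The left side of (4) is at most
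$$\big(4+2\sqrt{2\ln2}\big)T\sqrt{w/L}+(12T+4)\kappa.$$
This proves Theorem 2, with $C_2=16\sqrt{C_1}$. ∎

## 4 Lower bound for $k$ nearest neighbors using fidelity

To obtain the factor $1/\epsilon$, we build each train state from about $1/\epsilon^2$ independent pieces. The test state contains just one of these pieces.

*Proof of Theorem 1.* Put
$$m=M-k+1,\qquad R=\lfloor1/(16\epsilon^2)\rfloor,\qquad d=N-2.$$
Then $m$ is even, and $L:=mR\ge M/(64\epsilon^2)$. Identify $\mathbb C^d$ with the orthogonal complement of the basis vectors $|0\rangle$ and $|1\rangle$.

Choose independent uniform unit vectors $\xi_{j,b}\in\mathbb C^d$ for $1\le j\le m$ and $1\le b\le R$. Define
$$\zeta_j=\frac{\sum_b\xi_{j,b}}{\|\sum_b\xi_{j,b}\|},\qquad|\phi_j\rangle=\frac{|1\rangle+|\zeta_j\rangle}{\sqrt2},\qquad|\psi(\xi)\rangle=\frac{|1\rangle+|\xi\rangle}{\sqrt2}.$$
Give $\phi_j$ the label $1$ if $j\le m/2$, and the label $0$ otherwise. The remaining $k-1$ train states all equal $|1\rangle$, with half of them carrying each label. The test circuit $\mathcal V(\xi)=P_{\psi(\xi)}$ satisfies (3).

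Fix $(j,b)$ and take $\xi=\xi_{j,b}$. For independent uniform unit vectors $u,v$, we have $\mathbb E|\langle u|v\rangle|^2=1/d$. Markov's and Chebyshev's inequalities therefore give three bounds.

- For each $i\ne j$, we have $|\langle\zeta_i|\xi\rangle|\le0.1/\sqrt R$, except with probability at most $100R/d$.
- We have $|\sum_{b'\ne b}\langle\xi_{j,b'}|\xi\rangle|\le0.1$, except with probability at most $100R/d$.
- The quantity $\|\sum_{b'}\xi_{j,b'}\|^2$ has mean $R$ and variance $R(R-1)/d$. It is at most $2R$, except with probability at most $1/d$.

The hypothesis implies $N\ge CM/\epsilon^2$. For large enough $C$, these events hold together with probability at least $0.99$.

When they hold, $\operatorname{Re}\langle\zeta_j|\xi\rangle\ge0.9/\sqrt{2R}\ge0.6/\sqrt R$. For $i\le m$ we have $F_i=\frac14|1+\langle\zeta_i|\xi\rangle|^2$. Hence, for such $i\ne j$,
$$F_j-F_i\ge\frac14\Big[\Big(1+\frac{0.6}{\sqrt R}\Big)^2-\Big(1+\frac{0.1}{\sqrt R}\Big)^2\Big]\ge\frac1{4\sqrt R}\ge\epsilon.$$
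The $k-1$ extra states have fidelity $1/2$, which exceeds each of these $F_i$ by more than $1/8$. So the instance has gap $\epsilon$. Its neighbors are $\phi_j$ and the extra states, and the vote returns the label of $\phi_j$.

It follows that $\mathbb Ef(\xi_{j,b},X)\ge0.66$ for half of the $L$ pairs $(j,b)$, and $\mathbb Ef(\xi_{j,b},X)\le0.34$ for the other half. Whatever the value of $\mathbb Ef(\xi_0,X)$, the left side of (4) is at least $0.16$. Therefore
$$T=\Omega\bigg(\min\Big\{\frac1\epsilon\sqrt{\frac Mw},\ \frac1Q\sqrt{\frac NS}\Big\}\bigg).$$
Under the hypothesis on $N$, the first term is the smaller. ∎

## 5 Complexity analysis

**Dependence on $M$ and $\epsilon$.** Store only the train states and their labels, so that $S=O(M)$ and $w=n+1$. The algorithm of [6] finds the $k$ largest of $M$ expectation values, to precision $\epsilon$, with $\widetilde O(\sqrt{kM}/\epsilon)$ probes and calls.

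Now allow $S$ and $Q$ to be any fixed polynomials in $M/\epsilon$ large enough for this algorithm. The hypothesis of Theorem 1 holds once $n$ is a sufficiently large multiple of $\log(M/\epsilon)$. For such $n=\Theta(\log(M/\epsilon))$, constant $k$ and $n+1\le w=O(n)$, the optimal number of probes is
$$\widetilde\Theta(\sqrt M/\epsilon).$$
In this range an index saves at most logarithmic factors.

**Dependence on $w$.** Take $k=1$ and constant $\epsilon$. Let each cell prepare the tensor product of $g$ train states, so that $w=gn+1$. With $O(\log M)$ preparations of a cell, Swap tests estimate all $g$ of its fidelities with inverse-polynomial failure probability. Approximate maximum finding [6] over the cells then takes $\widetilde O(\sqrt{M/g})$ probes. The dependence on $w$ is thus correct up to a factor $\sqrt n\operatorname{polylog}M$.

**The limit on $S$.** Classical shadows [19] turn $O(\epsilon^{-2}\log M)$ copies of $\psi$ into a string of $O(n^2\epsilon^{-2}\log M)$ bits. With high probability, anyone who knows the train set can estimate every $F_j$ to within $\epsilon/3$ from this string. This is the short message mentioned in the introduction. A table listing the answer for every such string gives $T=2$, so some limit on $S$ is necessary.

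The same observation makes every classical data structure for answering shadow queries into an index. Take constant $\epsilon$ and $N=\operatorname{poly}(M)$. Extending Theorem 1 to all $S=\operatorname{poly}(N)$ would then give a polynomial classical cell-probe lower bound for an explicit problem with queries of polylogarithmic length. This is far beyond the standard methods [12, 20].

## 6 Applications

### 6.1 Quantum state discrimination

In [1], Q$k$NN is used to identify a state that is promised to equal one of $M$ known states, with $O(\sqrt M)$ oracle calls. This is the quantum counterpart of a dictionary lookup.

**Corollary 1.** *Let $M$ be even, $Q\ge1$ and $N\ge SQ^2M$. Let the train states be independent and uniform among the states orthogonal to $|0\rangle$. Suppose a scheme with an $(S,w)$ index and $Q$ calls is given $\mathcal V=P_{\phi_j}$ for a uniformly random $j$, and outputs $j$ with overall probability at least $2/3$. Then it makes $\Omega(\sqrt{M/w})$ probes.*

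*Proof.* Apply Theorem 2 with $L=M$, $d=N-1$ and $\xi_j=\phi_j$. Let $f$ be the probability that the output is at most $M/2$. The averages of $\mathbb Ef(\xi_j,X)$ over the two halves of the train set differ by at least $1/3$. So the left side of (4) is at least $1/6$. Both terms on the right are $O(T\sqrt{w/M})$. ∎

Here the nearest neighbor is at distance zero and is almost surely unique. The bound therefore also holds for approximate nearest neighbor search with any multiplicative approximation factor.

The condition on $SQ^2$ cannot be relaxed by more than a factor $\widetilde O(M^2)$. To see this, let $\ell=\lceil\log_2M\rceil+5$. Hash each train state to the signs of the real parts of its first $\ell$ coordinates in $\mathbb C^{N-1}$. These keys are independent and uniform, so the key of $\phi_j$ collides with another with probability at most $1/32$.

Except with probability $O(\delta)$, all $\ell$ real parts have magnitude at least $\delta/(\ell\sqrt N)$. For a small constant $\delta$, the Hadamard test with amplitude estimation [21] recovers the key in $O(\sqrt N\ell^2\log\ell)$ calls. A table of $O(M)$ words then returns $j$ in two probes, with $SQ^2=\widetilde O(MN)$. Hashing thus becomes possible once the classifier can afford to read individual amplitudes.

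### 6.2 Entanglement in quantum random access memory

Suppose the preprocessor writes a physical memory of $S$ qubits instead of an index. An *access* swaps a work qubit with memory qubit $i$, where $i$ may be in superposition. The classifier may overwrite or destroy the memory.

Say that the memory has *entanglement depth* at most $w$ if it is a mixture of pure states, each of which is a product over groups of at most $w$ qubits. The groups may depend on the train set and on the term of the mixture.

**Corollary 2.** *For memories of entanglement depth at most $w$, with $w\ge\lceil\log_2S\rceil$, the bounds of Theorem 1 and Corollary 1 hold for the number of accesses, up to a constant factor. In their hypotheses, $S$ is replaced by $2S$.*

*Proof.* Let the preprocessor sample a term of the mixture. For each group $c$, it stores the cell that implements $P_{\chi_c}$, where $\chi_c$ is the state of the group together with a flag qubit. For each memory qubit, it stores a classical word giving its group and its position there. After padding, this is a $(2S,2w+1)$ index.

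The classifier keeps $S$ registers, initially $|0\rangle$. We maintain the invariant that applying $P_{\chi_c}$ to register $c$, for all $c$, gives the true joint state of memory and workspace.

To access qubit $i$, read its word and apply $P_{\chi_c}$ to the indicated register. Perform the swap, apply $P_{\chi_c}$ again, and erase the word. This takes six probes, and it preserves the invariant because $P_{\chi_c}^2=\mathbb 1$. ∎

In particular, take a memory of size $\operatorname{poly}(M)$ and assume $N\ge2SQ^2M$. If the memory supports state discrimination with $\operatorname{polylog}M$ accesses, its entanglement depth must reach $M/\operatorname{polylog}M$ on some train set.

## 7 Conclusion

For black-box test states whose dimension is large compared with the index and the number of calls, the square-root cost of Q$k$NN survives arbitrary preprocessing into a table of small quantum states. This includes exact matching, the case in which classical indexing is most effective.

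Three questions remain. Our bound does not grow with $k$, so we do not know when an index can remove the factor $\sqrt k$. It says nothing about memories with entanglement depth of order $M$ or more. Finally, our hard instances are random, and it would be useful to know which structured families of states can be indexed.

## Appendix A: Simulating probes with copies (Lemma 2)

Let $\Pi_c$ project onto the symmetric subspace of the data register and the $K$ registers of block $c$. Replace each probe by the unitary that applies $\mathbb 1-2\Pi_c$ when the address is $c\ge1$, and does nothing at address $0$. Let $A(\xi)$ be the operator on the blocks that gives the probability that this modified classifier outputs $1$. It does not depend on any index.

Fix $y$, $\theta$ and $c$. Write $e=e_c(\theta,y)$, and let $p=|y_c\rangle\langle y_c|$ act on the data register. On vectors that are symmetric within block $c$, the projector $\Pi_c$ acts as
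$$\frac1{K+1}\Big(\mathbb 1+\sum_{a=1}^K\mathrm{SWAP}_a\Big),$$
where $\mathrm{SWAP}_a$ exchanges the data register with register $a$ of the block. So if $u$ is any vector of the classifier, with unnormalized reduced state $\tau$ on the data register, then
$$\|\Pi_c(u\otimes\theta)\|^2=\frac{\|u\|^2+K\operatorname{Tr}(\tau\gamma_c)}{K+1}. \tag{12}$$

Split $u$ into $u_1=pu$ and $u_0=(\mathbb 1-p)u$. For $u_1$, the trace in (12) equals $(1-e)\|u_1\|^2$. For $u_0$, it is at most $e\|u_0\|^2$. Hence
$$\|(\mathbb 1-\Pi_c)(u_1\otimes\theta)\|^2\le e\|u_1\|^2,\qquad\|\Pi_c(u_0\otimes\theta)\|^2\le(e+1/K)\|u_0\|^2.$$
The two vectors on the left are orthogonal, and the second minus the first is $(\Pi_c-p)(u\otimes\theta)$. Therefore
$$\|(\Pi_c-p)(u\otimes\theta)\|^2\le(e+1/K)\|u\|^2. \tag{13}$$

Now compare the modified run with the true run on index $y$, which leaves $\theta$ untouched. Replace the probes one at a time, from the last to the first. When probe $s$ is replaced, all earlier probes are true ones, so it acts on $\alpha_s(\xi,y)\otimes\theta$.

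Apply (13) to each address component. The two final states differ in norm by at most
$$2\sum_{s=1}^T\Big(\sum_c\|\Lambda_c\alpha_s\|^2\big(e_c+\tfrac1K\big)\Big)^{1/2}\le2T\Big(\sum_cr_c^2\big(e_c+\tfrac1K\big)\Big)^{1/2},$$
by Cauchy–Schwarz. Since $\sum_cr_c^2\le1$, the lemma follows. ∎

## Appendix B: The coupling (Lemma 3)

All powers and logarithms of positive operators are taken on their supports, and are zero elsewhere. Let
$$\beta(t)=\frac{\pi}{\cosh(2\pi t)+1},$$
which is a probability density on $\mathbb R$. Define
$$|v_{y,t}\rangle=\sqrt{\mu(y)}\;\rho^{1/2+it}\sigma^{-1/2-it}|y^K\rangle,$$
$$E_y=\mu(y)\int\beta(t)\,\sigma^{-1/2-it}|y^K\rangle\langle y^K|\sigma^{-1/2+it}\,dt.$$
By the definition of $\sigma$, the $E_y$ sum to the projector onto its support, and $\operatorname{Tr}(\sigma E_y)=\mu(y)$. Likewise, $\sum_y|v_{y,t}\rangle\langle v_{y,t}|=\rho$ for every $t$.

Draw $t$ with density $\beta$. Then draw $Y=y$ with probability $\|v_{y,t}\|^2$, and set $\theta=v_{Y,t}/\|v_{Y,t}\|$. This vector lies in the support of $\rho$, and hence in $\mathcal B$. Properties (a) and (b) follow at once. The construction does not involve $c$.

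To prove (c), fix $c$. Write $\rho_-=\rho^{-c}$ and $\sigma_-=\sigma^{-c}$, and extend functions of them by the identity on the omitted register. Put
$$|v'_{y,t}\rangle=\sqrt{\mu(y)}\;\rho_-^{1/2+it}\sigma_-^{-1/2-it}|y^K\rangle.$$
Again $\sum_y\|v'_{y,t}\|^2=1$.

In $v'_{y,t}$ the omitted register is exactly in the state $|y_c\rangle$. So the projector $\mathbb 1-|y_c\rangle\langle y_c|$ on that register annihilates $v'_{y,t}$, and
$$\mathbb E\,e_c(\theta,Y)\le\int\beta(t)\sum_y\|v_{y,t}-v'_{y,t}\|^2\,dt. \tag{14}$$

Consider
$$g(z)=\operatorname{Tr}\big(\sigma^z\rho^{1-z}\rho_-^{z}\sigma_-^{-z}\big),\qquad h(z)=1-\operatorname{Re}g(z).$$
The function $g$ is a finite linear combination of exponentials $e^{az}$ with $a$ real. So $h$ is harmonic, and is bounded on the strip $0\le\operatorname{Re}z\le1/2$. We need three facts about it.

1. The number $g(it)$ is the trace of $\rho$ times a contraction. Hence $h(it)\ge0$.

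2. Summing over $y$ gives $\sum_y\langle v_{y,t}|v'_{y,t}\rangle=g(\tfrac12+it)$. Hence
$$2h(\tfrac12+it)=\sum_y\|v_{y,t}-v'_{y,t}\|^2\ge0.$$

3. The support projectors of $\sigma$, $\rho_-$ and $\sigma_-$ all act as the identity on the support of $\rho$. Hence $g(0)=1$, and
$$-g'(0)=\operatorname{Tr}\big[\rho\,(\ln\rho-\ln\sigma-\ln\rho_-+\ln\sigma_-)\big]=D(\rho\|\sigma)-D(\rho_-\|\sigma_-).$$

Apply the Poisson formula for the strip at a real point $a\in(0,1/2)$. By fact 1 we may drop the contribution of the left boundary, which leaves
$$h(a)\ge\int\frac{\sin(2\pi a)}{\cosh(2\pi t)+\cos(2\pi a)}\,h(\tfrac12+it)\,dt.$$
Divide by $a$ and let $a\downarrow0$. Facts 2 and 3 and Fatou's lemma give
$$D(\rho\|\sigma)-D(\rho_-\|\sigma_-)\ge\int\beta(t)\sum_y\|v_{y,t}-v'_{y,t}\|^2\,dt.$$
Together with (14), this is (c). ∎
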